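# The Computational Price of Optimal Quantile Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Random features turn kernel quantile regression into linear quantile regression with $M$ covariates, and convexity suggests that this problem is as easy as least squares. We show that it has a statistical-computational gap and determine its size. Consider a correctly specified linear quantile model with $n$ observations, leverage at most $\log^{-4}n$, and a bounded noise density that is bounded below near the quantile. The minimax squared error is $M/n$, whereas the check-loss minimizer has worst-case error $M^2/n$. A new estimator built from linear programs attains $M^{3/2}/n$. No polynomial-time estimator does better, unless an imbalanced Gaussian mixture can be detected below its conjectured computational threshold. The last two rates are exact up to factors $M^{o(1)}$. Under the same conjecture, for every source exponent $r<1/2$ there is an interval of capacity exponents on which the optimal rate of kernel quantile regression is attainable, but not in polynomial time.

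## 1. Introduction

Research on scalable kernel methods asks how little computation suffices for optimal accuracy. For the squared loss the answer is favorable. Kernel ridge regression is minimax optimal (Caponnetto & De Vito, 2007), and it stays optimal when the kernel is replaced by a moderate number of random features (Rahimi & Recht, 2007; Rudi & Rosasco, 2017).

Wang & Feng (2024) took this program to quantile regression. They aimed at the least-squares rate in $L^2$, assuming only a bounded noise density with a local lower bound and allowing the target to lie outside the kernel space. The difficulty is that the check loss grows linearly, so a small excess risk leaves room for large errors on a small set. One may hope to avoid this by changing the loss, the weights or the features. *Can any efficient method learn conditional quantiles at the least-squares rate under these assumptions?*

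Under an average-case hardness conjecture, the answer is no. The obstruction already appears in the linear model of Koenker & Bassett (1978), without sparsity, contamination or misspecification. There we identify the best polynomial-time rate.

### 1.1 Our Contributions

**The exact polynomial-time rate.** With $M$ features and polylogarithmically small leverage, the minimax rate is $M/n$ (Theorem 3.6) and the polynomial-time rate is $M^{3/2}/n$ (Theorems 3.7 and 3.9).

**An improvement on quantile regression.** The classical estimator has worst-case rate $M^2/n$ (Theorems 3.7 and 3.8), so ours gains a factor $\sqrt M$. This comparison is unconditional.

**A barrier in the agnostic kernel setting.** For every $r<1/2$, the rate $n^{-2r/(2r+\gamma)}$ is out of reach in polynomial time on an interval of capacities $\gamma$, even with the full kernel (Theorem 3.11).

**A reduction into correctly specified models.** Adding Gaussian covariates makes a slightly misspecified quantile model statistically indistinguishable from an exactly specified one (Lemmas B.1 and B.2).

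Only Theorems 3.9 and 3.11(ii), and their consequences, use the conjecture.

### 1.2 Related Work

**Quantile regression in growing dimension.** The rate $M/n$ is known under moment or restricted nonlinearity conditions on the design (He & Shao, 2000; Belloni & Chernozhukov, 2011), and when dimension times leverage is small (Belloni et al., 2019). For the Huber loss, d'Orsi et al. (2021) assume that the column span has no nearly sparse vectors. Madrid Padilla & Chatterjee (2022) instead bound a Huber-type error.

**Kernel quantile learning.** Steinwart & Christmann (2011) treat bounded responses, and Lian (2022) treats $r\ge1/2$. Kalogridis (2026) and Chang et al. (2026) give recent upper bounds for kernel M-estimators and for smoothed quantile regression with random features.

**Computational barriers in regression.** Barriers have been found for robust sparse regression (Brennan & Bresler, 2020), contaminated responses (Diakonikolas et al., 2026), and adaptive and heteroskedastic regression (Compton & Schramm, 2026). Our noise constants are fixed, and the gap is a power of the dimension. We reduce from a planted vector problem (Demanet & Hand, 2014; Mao & Wein, 2021).

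## 2. Methodology

### 2.1 Preambles

Let $(x_i,y_i)_{i\le n}$ be independent draws from $\rho$, and fix $\tau\in(0,1)$. The check loss is $\rho_\tau(u)=u(\tau-I\{u\le0\})$, the conditional $\tau$-quantile is $f_\tau^*$, and the noise is $\varepsilon=y-f^*_\tau(x)$. The *error* of $f$ is $\|f-f_\tau^*\|_\rho^2=\mathbb E(f(x)-f_\tau^*(x))^2$.

We write $L=\log n$ and take $n$ sufficiently large throughout. The constants $c,C>0$ depend only on $\tau$ and on $c_0$ in Assumption 3.1.

A *polynomial-time estimator* is a randomized algorithm whose output function, linear or not, can be computed and evaluated in time $n^{O(1)}$. As is customary, we allow exact Gaussian sampling, ignore rounding, and count linear programs as polynomial-time.

### 2.2 Quantile Regression with Random Features

Suppose $K(x,x')=\mathbb E_\omega\,\phi(x,\omega)\phi(x',\omega)$. Sampling $M$ values of $\omega$ gives a feature vector in $\mathbb R^M$ and an approximate kernel $K_M$. When discussing the resulting linear problem, we write $x$ for the feature vector itself. The classical estimator $f_{\rm QR}$ is any linear function minimizing $\sum_i\rho_\tau(y_i-f(x_i))$.

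### 2.3 Clipped Quantile Regression

Given the leverage bound $\ell$ of Definition 3.2, put
$$A=(250/c_0)^2L,\qquad T=1+A\sqrt{\ell M}.$$
Let $P$ be the orthogonal projection onto the column span of the design matrix, and let $S_{jk}=P_{jk}^2$. If $\max_jP_{jj}>2\ell$, output zero. Otherwise:

1. Set $w^{(0)}_j=1$, and for $1\le i\le n$ set
$$w^{(i)}_j=\Big(1+\frac M\ell\,[(I-AS)^{-1}]_{ji}\Big)^{1/2}.$$
2. For $0\le i\le n$, let $f^{(i)}$ be a linear function minimizing $\sum_jw_j^{(i)}\rho_\tau(y_j-f(x_j))$.
3. Let $\tilde y_i$ be the point of $[f^{(i)}(x_i)-T,\,f^{(i)}(x_i)+T]$ nearest to $f^{(0)}(x_i)$.
4. Output the linear least-squares fit $f_{\rm clip}$ to $(x_i,\tilde y_i)_{i\le n}$.

The main cost is $n+1$ linear programs.

### 2.4 A Tournament Estimator

Let $\mathcal H$ be a Hilbert space of functions, let $\lambda\ge0$ and $R>0$, and put $\|f\|_*^2=\sum_if(x_i)^2+n\lambda\|f\|_{\mathcal H}^2$. Define
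$$\Delta(f,f')=\sum_i\Big(1+\frac{R\,|f(x_i)-f'(x_i)|}{\|f-f'\|_*}\Big)\big[\rho_\tau(y_i-f(x_i))-\rho_\tau(y_i-f'(x_i))\big]+n\lambda\big(\|f\|_{\mathcal H}^2-\|f'\|_{\mathcal H}^2\big).$$
Call $f'$ a *winner* if $\Delta(f,f')>0$ whenever $\|f-f'\|_*\ge R$. The estimator $f_{\rm tour}$ is any winner, or zero if there is none. Selection by pairwise tests goes back to Le Cam and Birgé; see also Lugosi & Mendelson (2020). We use this estimator only as a statistical benchmark.

## 3. Theoretical Guarantee

We first state the models and the hardness conjecture. We then recall existing rates, give the results for $M$ features, and pass to kernels.

**Assumption 3.1 (Self-calibration).** Given $x$, the noise has a density that is at most $1$ everywhere and at least $c_0$ on $[-1,1]$.

Here $c_0>0$ is any constant that is small enough in terms of $\tau$. This implies Assumption 3.6 of Wang & Feng (2024). Let $H(t)=\min(t^2,|t|)$. Integrating the conditional distribution function gives
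$$\tfrac{c_0}{2}H(t)\le\mathcal E_x(t):=\mathbb E[\rho_\tau(\varepsilon-t)-\rho_\tau(\varepsilon)\mid x]\le H(t).\tag{1}$$

**Definition 3.2 (Linear class).** $\mathcal P(M,\ell)$ consists of the laws on $\mathbb R^M\times\mathbb R$ that satisfy Assumption 3.1, have linear $f_\tau^*$ and invertible $\Sigma=\mathbb Exx^\top$, and obey $x^\top\Sigma^{-1}x\le n\ell$ almost surely.

Necessarily $\ell\ge M/n$. Some leverage bound is needed, since for $\ell=2$ an entire direction can go unobserved with probability $1/2$. For mean regression with bounded conditional variance, least squares attains $M/n$ whenever $\ell\le L^{-2}$.

**Definition 3.3 (Kernel class).** Let $L_K$ be the integral operator of $K$. For $r>0$ and $\gamma\in(0,1]$, the class $\mathcal K(r,\gamma)$ consists of the pairs $(K,\rho)$ satisfying Assumption 3.1 and the following conditions.

- The features are continuous and $|\phi|\le1$.
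- $f_\tau^*=L_K^rh_\tau$ with $\|h_\tau\|_\rho\le1$.
- $\mathcal N(\lambda):=\operatorname{Tr}L_K(L_K+\lambda)^{-1}\le\lambda^{-\gamma}$ for all $\lambda>0$.

The hardness assumption concerns $N$ independent vectors in $\mathbb R^d$. Under the *null* they are standard Gaussian. Under the *planted* hypothesis, a uniformly random unit vector $v$ is drawn once. Each sample $z$ is then standard Gaussian on $v^\perp$ and, independently,
$$v^\top z=\sqrt{1-s^2}\,\frac{B-p}{\sqrt{p(1-p)}}+sZ,\qquad B\sim{\rm Bernoulli}(p),\quad Z\sim N(0,1),\tag{2}$$
with $B$ and $Z$ independent. Thus $z$ is a mixture of two Gaussians, with overall mean zero and covariance $I$.

**Conjecture 3.4 (Imbalanced mixtures).** Fix $\eta>0$. Take any sequence of parameters with $d\to\infty$, $p\le1/2$, $p\le s^2<1$ and $d\le N\le p\,d^{3/2-\eta}$. No polynomial-time test, given the parameters, has acceptance probabilities under the two hypotheses that differ by at least $1/3$ infinitely often.

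This is a case of non-Gaussian component analysis (Diakonikolas et al., 2017; Dudeja & Hsu, 2024). Eppert et al. (2025) give low-degree lower bounds for imbalanced clusters. Bandeira et al. (2020) use a related conjecture with the same centered Bernoulli vector.

The rate $M^{3/2}/n$ needs only $N=d\,{\rm polylog}(d)$ and $p$ a small power above $d^{-1/2}$. This is the familiar square-root barrier for sparse vectors in a subspace.

For completeness, we check the standard evidence for our parameters.

**Proposition 3.5.** In the setting of Conjecture 3.4, take any polynomial of degree at most $d^{\eta/2}$ with unit variance under the null. Its means under the two hypotheses differ by $o(1)$.

Such bounds do not imply hardness in general (Jia & Vijayaraghavan, 2026; Mao, 2026). We assume only the specific conjecture above.

### 3.1 Existing Learning Rates

Under regularity conditions on the density, Belloni et al. (2019) prove that $f_{\rm QR}$ has error $O_P(M/n)$ when $\ell ML^2\to0$.

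For $2r+\gamma\ge1$, Wang & Feng (2024, Theorem 3.9) state that penalized quantile regression on sufficiently many random features has both excess risk and error $O(n^{-2r/(2r+\gamma)}L^2)$. Their passage from risk to error (Lemma B.8 there) applies the local density bound to increments of arbitrary size. This step is not valid. By (1), an increment $h\ge1$ on a set of probability $p$ costs at most $ph$ in risk, but $ph^2$ in error. Our results concern the error, not the excess risk.

### 3.2 Sharp Learning Rates with $M$ Features

**Theorem 3.6 (Minimax rate).** Let $M/n\le\ell\le L^{-4}$. Run the tournament over linear functions with $\lambda=0$ and $R^2=CM$. For every $\rho\in\mathcal P(M,\ell)$, its error is at most $2CM/n$ with probability at least $0.9$. Conversely, every estimator has error at least $cM/n$ with probability at least $1/2$ for some $\rho$ in the class.

**Theorem 3.7 (Polynomial-time upper bounds).** Let $\ell\le L^{-2}$ and $\rho\in\mathcal P(M,\ell)$. With probability at least $1-2/n$,
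$$\|f_{\rm clip}-f_\tau^*\|_\rho^2\le\frac{4AM}{n}\big(1+A\sqrt{\ell M}\big),\qquad\|f_{\rm QR}-f_\tau^*\|_\rho^2\le\frac{4AM}{n}\big(1+A\ell M\big).$$

For the lower bounds, fix $\eta>0$ and sequences $M,\ell$ with
$$M\ge n^\eta,\qquad\max\{17M/n,\ M^{-1/8+\eta}\}\le\ell\le L^{-4}.\tag{3}$$

**Theorem 3.8 (The classical estimator).** Under (3), there is $\rho\in\mathcal P(M,\ell)$ for which, with probability $1-o(1)$,
$$\|f_{\rm QR}-f_\tau^*\|_\rho^2\ge\ell^3M^{2-\eta}/n.$$

**Theorem 3.9 (All polynomial-time estimators).** Assume (3) and Conjecture 3.4. For every polynomial-time estimator $\hat f$ and all large $n$, there is $\rho\in\mathcal P(M,\ell)$ for which, with probability at least $1/2$,
$$\|\hat f-f_\tau^*\|_\rho^2\ge\ell^4M^{3/2-\eta}/n.$$

Take $\ell=L^{-4}$ and $n^{\Omega(1)}\le M\le n/L^5$. Since $\eta$ is arbitrary, the upper and lower bounds match up to $M^{o(1)}$. This gives the three rates $M/n$, $M^{3/2}/n$ and $M^2/n$.

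**Remark 3.10.** A gap remains for balanced designs, where $\ell=17M/n$. If $ML^5\le n\le M^{1.1-\eta}$, the minimax error tends to zero. Under the conjecture, the worst-case error of every polynomial-time estimator diverges in this range.

### 3.3 Extension to the Agnostic Kernel Setting

**Theorem 3.11.** Let $0<r<1/2$ and $1-2r\le\gamma\le1$.

(i) Put $\lambda=\max\{n^{-1/(2r+\gamma)},L^4/n\}$ and $R^2=Cn\lambda^{2r}$. On $\mathcal K(r,\gamma)$, the tournament over $\mathcal H_K$ has error $O(\lambda^{2r})$ with probability at least $0.9$. The same holds with $M\ge L^2/\lambda$ random features.

(ii) Assume Conjecture 3.4 and fix $\eta>0$. There is an explicit sequence of kernels $K_n$ with the following property. For every polynomial-time estimator $\hat f$ and all large $n$, some $(K_n,\rho)\in\mathcal K(r,\gamma)$ gives, with probability at least $1/2$,
$$\|\hat f-f_\tau^*\|_\rho^2\ge n^{-2r\frac{2+6r}{3+4r}-\eta}.$$

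Polynomial time therefore loses a power of $n$ whenever
$$1\le2r+\gamma<\frac{3+4r}{2+6r},$$
and this interval is nonempty exactly when $r<1/2$. For example, at $r=1/4$ and $\gamma=1/2$, the rate $n^{-1/2}$ is attainable up to logarithms, but efficient estimators cannot improve on the exponent $7/16$.

Under the conjecture, then, no efficient method satisfies the $L^2$ guarantee of Wang & Feng (2024) uniformly over their class.

## 4. Comparisons to Related Work

Table 1 collects the rates for the linear model.

| Estimator | Leverage $\ell$ | Polynomial time | Error | Matching lower bound |
|---|---|---|---|---|
| $f_{\rm QR}$ (Belloni et al., 2019) | $o(1/(ML^2))$ | yes | $M/n$ | all estimators |
| $f_{\rm QR}$ (Theorems 3.7, 3.8) | $L^{-4}$ | yes | $M^2/n$ | this estimator |
| $f_{\rm clip}$ (Theorems 3.7, 3.9) | $L^{-4}$ | yes | $M^{3/2}/n$ | polynomial time, conditional |
| $f_{\rm tour}$ (Theorem 3.6) | $L^{-4}$ | no | $M/n$ | all estimators |

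*Table 1. Worst-case errors, up to factors $M^{o(1)}$.*

Three ideas underlie the proofs.

**Combining an $\ell_1$ bound with an $\ell_\infty$ bound.** The large errors of $f_{\rm QR}$ have total size about $M$. Giving one observation weight about $\sqrt M$ makes the fit there accurate to about $\sqrt M$. For this to work, the weight must be spread to correlated observations, which is the role of $(I-AS)^{-1}$. Clipping retains both guarantees, and their product is $M^{3/2}$. Demanet & Hand (2014) also solve one program per coordinate. Our concentration argument borrows from $\ell_1$ subspace embeddings (Talagrand, 1990; Cohen & Peng, 2015).

**Manufacturing responses.** We multiply a mixture sample by a random sign and let the response depend on that sign. On the rare component the covariate determines the sign, and the conditional quantile is large. On the common component the sign is nearly uniform given the covariate, and the quantile is nearly zero. The quantile is thus almost linear, although the reduction never learns the hidden direction.

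**Absorbing the misspecification.** A small oscillation in the noise density makes the quantile exactly linear. Extra covariates with unknown coefficients randomize the phase of the oscillation and make it undetectable. The Fourier argument resembles the lattice smoothing lemma of Micciancio & Regev (2007).

## 5. Conclusion

With polylogarithmically small leverage, and under Conjecture 3.4, efficient quantile learning loses a factor $M^{1/2+o(1)}$ against the minimax rate. Clipped quantile regression attains this limit.

We have not determined the exact polynomial-time exponent for balanced designs or for $\mathcal K(r,\gamma)$. Our hard distributions also put constant conditional mass far from the quantile. Self-calibration permits this, but a uniform bound on the conditional tails would exclude these examples.

## Appendix A. Proofs of the Upper Bounds

In the linear class, Lemma D.3 gives $\hat\Sigma\succeq\Sigma/2$ with probability at least $1-1/n$. On this event,
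$$P_{jj}\le2\ell,\qquad\|f\|_\rho^2\le\frac2n\sum_if(x_i)^2\quad\text{for all linear }f.\tag{4}$$
The two lemmas below are conditional on the covariates.

### A.1 Weighted Quantile Regression

**Lemma A.1.** Let $w_j\ge1$ and $s_j^2=\sum_kP_{jk}^2w_k^2$. Suppose that $s_j^2\le w_j^2/A$ for all $j$, and that $\sum_js_j^2\le5M$. With probability at least $1-n^{-3}$, every linear minimizer $f$ of the $w$-weighted check loss satisfies
$$\sum_jw_jH\big(f(x_j)-f_\tau^*(x_j)\big)\le AM.$$

*Proof.* For $e$ in the range of $P$, put
$$H_w(e)=\sum_jw_jH(e_j),\qquad F(e)=\sum_jw_j[\rho_\tau(\varepsilon_j-e_j)-\rho_\tau(\varepsilon_j)].$$
Let $\mathcal B=\{e:H_w(e)\le AM\}$ and $W=\sup_{\mathcal B}|F-\mathbb EF|$. Separating the indices with $|e_j|>1$ from the others gives, on $\mathcal B$,
$$\sum_js_j|e_j|\le\frac{AM}{\sqrt A}+\sqrt{5M\cdot AM}=(1+\sqrt5)\sqrt A\,M.$$

For independent signs $\sigma_j$, we have $\sum_j\sigma_jw_je_j=\sum_jU_je_j$, where $U_j=\sum_kP_{jk}w_k\sigma_k$. Take $q=3L$. Khintchine's inequality gives $\|U_j\|_{L^q}\le\sqrt q\,s_j$. Hence, omitting indices with $s_j=0$,
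$$\big\|\max_j|U_j|/s_j\big\|_{L^q}\le n^{1/q}\sqrt q\le2\sqrt q.$$
Apply Lemma D.1 in the variables $w_je_j$, and then Markov's inequality. With probability at least $1-\mathrm e^{-q}$,
$$W\le8\mathrm e\sqrt{3L}\,(1+\sqrt5)\sqrt A\,M<\tfrac{c_0}2AM.$$

By (1), $\mathbb EF\ge c_0H_w/2$. Therefore $F>0$ wherever $H_w=AM$. If a minimizer $e$ had $H_w(e)>AM$, some $t\in(0,1)$ would give $H_w(te)=AM$. But convexity gives $F(te)\le tF(e)\le0$, a contradiction. ∎

**Proof of Theorem 3.7.** Work on (4). The matrix $S$ is symmetric and nonnegative, with row sums $P_{jj}\le2\ell\le1/(2A)$. Hence $(I-AS)^{-1}=\sum_{t\ge0}(AS)^t$. Its $i$th column $b$ satisfies
$$b\ge0,\qquad b_i\ge1,\qquad\sum_jb_j\le2,\qquad ASb\le b.$$
Also $AS\mathbf 1\le\mathbf 1$. So each $w=w^{(i)}$ satisfies $s_j^2\le w_j^2/A$, and
$$\sum_js_j^2=\sum_kP_{kk}w_k^2\le M+2\ell\cdot\frac M\ell\cdot2=5M.$$
Apply Lemma A.1 to all $n+1$ weight vectors.

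Since $w_i^{(i)}\ge\sqrt{M/\ell}$, we get $|f^{(i)}(x_i)-f_\tau^*(x_i)|\le T$. Thus the $i$th clipping interval contains $f_\tau^*(x_i)$. With $e_i=f^{(0)}(x_i)-f_\tau^*(x_i)$,
$$\sum_i(\tilde y_i-f_\tau^*(x_i))^2\le\sum_i\min(|e_i|,2T)^2\le2T\sum_iH(e_i)\le2TAM.$$
Applying $P$ does not increase this distance, so (4) gives the first bound.

For the second, $\|e\|_\infty\le\sqrt{2\ell}\,\|e\|_2$ and $\|e\|_2^2\le AM(1+\|e\|_\infty)$. Together these give $\|e\|_2^2\le2AM+2\ell(AM)^2$, and we use (4) again. ∎

### A.2 The Tournament

**Lemma A.2.** Let $\ell_i=\sup_{\|f\|_*\le1}f(x_i)^2$, and suppose $\max_i\ell_i\le2L^{-4}$. Fix $f_0\in\mathcal H$ and put $b_i=f_0(x_i)-f_\tau^*(x_i)$. If
$$R^2\ge C\Big(\sum_i\ell_i+\|b\|_2^2+n\lambda\|f_0\|_{\mathcal H}^2\Big),$$
then $\|f_{\rm tour}-f_0\|_*<R$ with probability at least $0.95$.

*Proof.* Since $\Delta$ is antisymmetric, it suffices to show that $f_0$ is a winner. For $\|g\|_*=R$, the weights in $\Delta(f_0+tg,f_0)$ equal $1+|g(x_i)|$ for all $t>0$. This expression is therefore convex in $t$ and vanishes at $t=0$. It suffices to prove that it is positive at $t=1$, uniformly in $g$.

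We have $H(u)\le4H(u+b_i)+4H(b_i)$ and $(1+|u|)H(u)\ge u^2$. With (1), these give
$$(1+|u|)\big[\mathcal E_{x_i}(u+b_i)-\mathcal E_{x_i}(b_i)\big]\ge\tfrac{c_0}8u^2-2b_i^2-2|ub_i|\ge cu^2-Cb_i^2.$$
Also $\|f_0+g\|_{\mathcal H}^2-\|f_0\|_{\mathcal H}^2\ge\|g\|_{\mathcal H}^2/2-2\|f_0\|_{\mathcal H}^2$. Hence $\mathbb E\Delta(f_0+g,f_0)\ge cR^2$.

Let $\psi_i(u)=\rho_\tau(y_i-f_0(x_i)-u)-\rho_\tau(y_i-f_0(x_i))$ and $g_i=g(x_i)$. The fluctuation of $\Delta$ is $Z_1+Z_2$, where $Z_1$ and $Z_2$ are the centered versions of $\sum_i\psi_i(g_i)$ and $\sum_i|g_i|\psi_i(g_i)$. Take suprema over $\|g\|_*\le R$.

Lemma D.1 gives $\mathbb E\sup|Z_1|\le4R(\sum_i\ell_i)^{1/2}$. For $Z_2$, note that
$$\big||u|\psi_i(u)-|u'|\psi_i(u')\big|\le(|u|+|u'|)\,|u-u'|.$$
By Hoeffding's inequality, $Z_2$ has sub-Gaussian increments at scale $CR\max_i|g_i-g_i'|$. Lemma D.2 then gives
$$\mathbb E\sup|Z_2|\le CR^2L^{3/2}\max_i\sqrt{\ell_i}=o(R^2).$$
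Markov's inequality finishes the proof. ∎

**Proof of Theorem 3.6.** Take $f_0=f_\tau^*$. On (4) we have $\ell_i=P_{ii}\le2L^{-4}$ and $\sum_i\ell_i=M$, so Lemma A.2 gives the upper bound.

The class contains the design uniform on $\{\sqrt M\,\mathbf e_j\}_{j\le M}$, with unit-variance Gaussian noise shifted to have $\tau$-quantile zero. The lower bound is the classical one for this Gaussian linear model (Tsybakov, 2009, Chapter 2). ∎

**Proof of Theorem 3.11(i).** Let $f_0$ minimize $\|f-f_\tau^*\|_\rho^2+\lambda\|f\|_K^2$. The minimum equals
$$\lambda\langle f_\tau^*,(L_K+\lambda)^{-1}f_\tau^*\rangle_\rho\le\lambda^{2r}.$$
We have $\ell_i\le1/(n\lambda)\le L^{-4}$. By concavity of $Q\mapsto\operatorname{Tr}Q(Q+\lambda)^{-1}$,
$$\mathbb E\sum_i\ell_i\le\mathcal N(\lambda)\le n\lambda^{2r}.$$
Markov's inequality verifies the hypothesis of Lemma A.2 with probability $0.99$. By Lemma D.3, $\|f\|_\rho^2\le2\|f\|_*^2/n$ on $\mathcal H_K$ with probability $1-o(1)$. The triangle inequality gives the claim.

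For random features, apply Lemma D.3 to the vectors $\phi(\cdot,\omega)\in L^2$. With probability $1-o(1)$, we have $L_{K_M}+\lambda\succeq(L_K+\lambda)/2$, so the minimum above at most doubles. By concavity, the expected effective dimension of $K_M$ is at most $\mathcal N(\lambda)$. The same proof therefore applies. ∎

## Appendix B. The Hard Distributions

### B.1 Construction

Take integers $1\le d\le k$ and $\kappa\ge1$, and a number $p>0$. Set
$$M=d+k,\quad m=\kappa k,\quad\pi=\frac m{2n},\quad\delta=\frac1{\kappa L^6},\quad h=\frac{\delta^2}p,\quad\Omega=\sqrt\kappa\,L^2.$$
We require
$$m\le n,\qquad M\ge L^3,\qquad p\ge L/M,\qquad h\ge L^2.\tag{5}$$
In (2), take $s^2=1/(1+h(1-p))$, which is at least $p$. With $\theta_1=(\delta/s)v$,
$$\theta_1^\top z=h(B-p)+\delta Z,\qquad ph^2/2\le\|\theta_1\|^2\le2ph^2.\tag{6}$$

Let $\sigma$ be a uniform sign and $\nu=\min(\tau,1-\tau)/2$. Given $\sigma$, draw a center $\mu$ from the following law.

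| $\mu$ | $-2h$ | $0$ | $\sigma h$ | $2h$ |
|---|---|---|---|---|
| probability | $\tau-\nu-\sigma\nu/2$ | $\nu$ | $\nu$ | $1-\tau-\nu+\sigma\nu/2$ |

Let $(\sigma,\mu)$, $z$, $\xi\sim N(0,I_k)$ and $G\sim N(0,1)$ be independent. For $\theta_2\in\mathbb R^k$, an *active observation* is
$$x=(\zeta,\xi),\qquad\zeta=\sigma z,\qquad y=\theta_2^\top\xi+\mu+G.\tag{7}$$
An *inactive observation* has $x=0$ and a unit-variance Gaussian response with $\tau$-quantile zero.

Write $g=\theta_1^\top\zeta$. Call $\zeta$ *regular* if $g$ is within $2\delta L$ of $\{-h,0,h\}$. By (6), this holds whenever $|Z|\le L$.

Let $\varphi$ be the standard normal density. For $|a|\le1$, the function $\varphi_a(u)=\varphi(u)(1+a\sin\Omega u)$ is also a density.

**Lemma B.1 (Exact linearity).** For regular $\zeta$, there is $a(\zeta)$ with $|a(\zeta)|\le1/\Omega$ and the following property. If $G$ in (7) is instead drawn from $\varphi_{a(\zeta)}$, then the conditional $\tau$-quantile of $y$ is $\theta_1^\top\zeta+\theta_2^\top\xi$, and Assumption 3.1 holds at $x$.

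*Proof.* The density of $\theta_1^\top z$ is proportional to
$$q(u)=(1-p)\,\varphi\Big(\frac{u+hp}\delta\Big)+p\,\varphi\Big(\frac{u-h+hp}\delta\Big).$$
The orthogonal component of $z$ is symmetric and independent. So the conditional odds of $\sigma=1$ given $x$ are $q(g)/q(-g)$.

If $|g|\le2\delta L$, the second term of $q$ is negligible at $\pm g$. Since $hp=\delta^2$, the odds are then $\mathrm e^{-2g}(1+O(n^{-10}))$. If $|g-h|\le2\delta L$, the odds are at least $p\varphi(3L)/\varphi(L^2)\ge n^{10}$. The case of $-h$ is symmetric. Thus $\mathbb P(\sigma=1\mid x)$ is within $O(\delta L)$ of $0$, $1/2$ or $1$ when $g$ is near $-h$, $0$ or $h$, respectively.

Put $D_\sigma(u)=\mathbb P(\mu<u\mid\sigma)+\frac12\mathbb P(\mu=u\mid\sigma)$. The table gives
$$D_-(-h)=\tfrac12\big(D_+(0)+D_-(0)\big)=D_+(h)=\tau.$$
Since the centers are at least $h\ge L^2$ apart, it follows that
$$\mathbb P(\mu+G\le g\mid x)=\tau+O(\delta L).$$

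Replacing $\varphi$ by $\varphi_a$ adds $a\,\mathbb E[J(g-\mu)\mid x]$ to this probability, where two integrations by parts give, uniformly in $u$,
$$J(u):=\int_{-\infty}^u\varphi(t)\sin(\Omega t)\,dt=-\frac{\varphi(u)\cos\Omega u}{\Omega}+O(\Omega^{-2}).$$
The center nearest to $g$ has conditional probability at least $\nu/2$, and there $\Omega|g-\mu|\le2\Omega\delta L=o(1)$. The other centers contribute $O(\Omega^{-2})$. Hence $\mathbb E[J(g-\mu)\mid x]\le-c/\Omega$.

We can therefore make the probability exactly $\tau$ with
$$|a|\le C\Omega\delta L=\frac{C}{L\Omega}\le\frac1\Omega.$$
The resulting noise density is at most $2\varphi(0)<1$. On $[-1,1]$ it is at least $\nu\varphi(2)/4$. ∎

Set $a(\zeta)=0$ for irregular $\zeta$. Let
$$\mathcal G=\{x:\ \zeta\text{ is regular},\ \|x\|^2\le2M\}.$$
When $|Z|\le L$, we have $|v^\top z|\le p^{-1/2}+L=o(\sqrt M)$. Gaussian tail bounds therefore give $\mathbb P(x\notin\mathcal G)\le n^{-10}$.

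Define $\rho_{v,\theta_2}$ as follows. With probability $1-\pi$, draw an inactive observation. With probability $\pi$, draw (7) with the modified noise of Lemma B.1, conditioned on $x\in\mathcal G$.

This law satisfies Assumption 3.1, with $f_\tau^*(x)=\theta_1^\top\zeta+\theta_2^\top\xi$. Before conditioning, active covariates have $\mathbb Exx^\top=I$ and $\mathbb E\|x\|^4\le Cn^2$. By Cauchy–Schwarz,
$$\tfrac\pi2I\preceq\Sigma\preceq2\pi I,\qquad x^\top\Sigma^{-1}x\le\frac{4M}\pi\le\frac{16n}\kappa.\tag{8}$$
Hence $\rho_{v,\theta_2}\in\mathcal P(M,16/\kappa)$.

### B.2 The Modification Is Undetectable

**Lemma B.2 (Absorption).** Let $N\le m$, let $\Xi$ be an $N\times k$ standard Gaussian matrix, and let $\theta_2\sim N(0,I_k/k)$. Let $G\sim\varphi^{\otimes N}$ and $G'\sim\bigotimes_i\varphi_{a_i}$, where the $a_i$ are fixed and $|a_i|\le1/\Omega$. Take all four objects independent. Then, uniformly in $N$ and the $a_i$,
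$${\rm TV}\big((\Xi,\Xi\theta_2+G),\ (\Xi,\Xi\theta_2+G')\big)=o(1).$$

*Proof.* With probability $1-o(1)$, we have $\|\Xi\|^2\le9m$. Fix such a $\Xi$. Put
$$Y=\Xi\theta_2+G,\qquad\Pi(u)=\prod_i(1+a_i\sin\Omega u_i).$$
The likelihood ratio of the second law to the first is $\mathbb E[\Pi(G)\mid Y]$. Hence $1+\chi^2=\mathbb E\,\Pi(G)\Pi(\tilde G)$, where $\tilde G$ is a conditionally independent copy of $G$ given $Y$.

The pair $(G,\tilde G)$ is Gaussian, with standard marginals and cross-covariance $V=(I+\Xi\Xi^\top/k)^{-1}$. Our bound on $\|\Xi\|$ gives
$$V\succeq\frac I{10\kappa},\qquad I-V\succeq\frac{\Xi\Xi^\top}{10\kappa k}.$$

Expand $\Pi$ in the exponentials $\exp(\mathrm i\Omega j^\top u)$ with $j\in\{-1,0,1\}^N$. The coefficient of index $j$ has modulus at most $(2\Omega)^{-\|j\|^2}$. Moreover,
$$\operatorname{Var}(j^\top G-j'^\top\tilde G)=(j-j')^\top V(j-j')+j^\top(I-V)j+j'^\top(I-V)j'.$$
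Set $b_j=(2\Omega)^{-\|j\|^2}\exp(-L^2\|\Xi^\top j\|^2/k)$. Using $\Omega^2/(20\kappa)\ge L^2$ and then $2b_jb_{j'}\le b_j^2+b_{j'}^2$, we obtain
$$1+\chi^2\le\sum_{j,j'}b_jb_{j'}\,\mathrm e^{-L^2\|j-j'\|^2}\le(1+3\mathrm e^{-L^2})^N\sum_jb_j^2.$$
The prefactor is $1+o(1)$, and $b_0=1$. Averaging over unrestricted $\Xi$ gives
$$\mathbb E\sum_{j\ne0}b_j^2=\sum_{q=1}^N\binom Nq(2\Omega^2)^{-q}\Big(1+\frac{4L^2q}k\Big)^{-k/2}.$$

If $q\le k/(4L^2)$, the last factor is at most $\mathrm e^{-L^2q}$, so the term is at most $(n\mathrm e^{-L^2})^q$. Otherwise $\binom Nq\le(4\mathrm e\kappa L^2)^q$, so the term is at most $(2\mathrm e/L^2)^q$. The sum is therefore $o(1)$. Thus $\chi^2\to0$ in probability over $\Xi$, which proves the claim. ∎

Define the *simulated sample* from $z_1,\dots,z_m$ as follows. Draw $\theta_2\sim N(0,I_k/k)$ once. Make each of $n$ observations active independently with probability $\pi$. Generate the active ones from (7), with unmodified Gaussian noise and a fresh $z_i$. The supply of $z_i$ runs out with probability $o(1)$, in which case output any fixed sample. This procedure does not use $v$.

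**Corollary B.3.** Under the planted hypothesis with direction $v$, the simulated sample is within total variation $o(1)$ of $\mathbb E_{\theta_2}\,\rho_{v,\theta_2}^{\otimes n}$, uniformly in $v$.

*Proof.* Condition on the active indices and on their $(\zeta_i,\mu_i)$, and apply Lemma B.2 with $a_i=a(\zeta_i)$. Conditioning the covariates on $\mathcal G$ changes the law by at most $n^{-9}$. ∎

## Appendix C. Proofs of the Lower Bounds

### C.1 From Estimation to Detection

**Lemma C.1.** Assume Conjecture 3.4 and (5). Suppose that $n\le d^{O(1)}$, and that $2m\le pd^{3/2-\eta'}$ for some fixed $\eta'>0$. For every polynomial-time estimator and all large $n$, there are $v$ and $\theta_2$ with $\|v\|_\infty\le L/\sqrt d$ and $\|\theta_2\|\le2$ such that, under $\rho_{v,\theta_2}$, with probability at least $1/2$,
$$\|\hat f-f_\tau^*\|_\rho^2>\frac{\pi ph^2}{400}=\frac{\pi\delta^4}{400p}.\tag{9}$$

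*Proof.* Given $z_1,\dots,z_{2m}$, run the estimator on the sample simulated from the first $m$ vectors. With fresh $\xi_i$, declare "planted" if
$$\sum_{i>m}\Big(I\{\hat f(z_i,\xi_i)>h/2\}-I\{\hat f(-z_i,\xi_i)>h/2\}\Big)\ge\frac{mp}2.$$
The hypotheses imply $mp^2\to\infty$. Under the null and given $\hat f$, the summands are independent, centered and bounded by one. By Chebyshev's inequality, the test accepts with probability $o(1)$.

Under the planted hypothesis, Corollary B.3 lets us treat the training sample as drawn from $\rho_{v,\theta_2}$. The two norm conditions hold with probability $1-o(1)$.

Suppose that (9) fails for the resulting $\hat f$. By Markov's inequality, the set $\mathcal A=\{|\hat f-f_\tau^*|>h/4\}$ contains an active covariate with probability at most $p/25+n^{-10}$. The law of that covariate is the even mixture of the laws of $(z,\xi)$ and $(-z,\xi)$. So at least one of these two points lies in $\mathcal A$ with probability at most $2p/25+o(p)$.

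Outside a further event of probability $o(p)$, we have $f_\tau^*(\pm z,\xi)=\pm hB+O(L)$. Off both events, the summand equals $B$. Its mean is therefore at least
$$p-4p/25-o(p)\ge0.8p,$$
and the test accepts with probability $1-o(1)$.

If the lemma failed for infinitely many $n$, the two acceptance probabilities would differ by at least $1/2-o(1)$ infinitely often. This contradicts the conjecture. ∎

### C.2 Proof of Theorem 3.9

Take
$$d=\lfloor M/2\rfloor,\qquad k=M-d,\qquad\kappa=\lceil16/\ell\rceil,\qquad p=\kappa d^{-1/2+\eta/2}.$$
By (3), $m\le n$ and $h=d^{1/2-\eta/2}/(\kappa^3L^{12})\ge M^{1/8}$, so (5) holds. Also $2m\le pd^{3/2-\eta/4}$. By (8), the hard distributions belong to $\mathcal P(M,\ell)$. Lemma C.1 gives the lower bound
$$\frac{\pi\delta^4}{400p}=\frac{k\,d^{1/2-\eta/2}}{800\,n\kappa^4L^{24}}\ge\frac{\ell^4M^{3/2-\eta}}n.\qquad∎$$

### C.3 Proof of Theorem 3.11(ii)

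Put $\beta=2r$. We may assume $\eta\le1/10$. Take
$$\kappa=\lceil L^3\rceil,\qquad k=\lfloor n^{1-\beta}/\kappa\rfloor,\qquad d=\big\lceil m^{\frac{2+2\beta}{3+2\beta}+\eta}\big\rceil,\qquad p=(d/m)^\beta.$$
Then $d\le k$, the quantity $1/p$ grows as a power of $n$, and $pd^{3/2}/m\ge m^{3\eta/2}$. So the hypotheses of Lemma C.1 hold.

Since $p\ge d^{-1/2}$, the condition $\|v\|_\infty\le L/\sqrt d$ makes $\mathbb P(\|x\|_\infty>L)$ smaller than every power of $1/n$. For these $v$ we may intersect $\mathcal G$ with $[-L,L]^M$, without affecting any argument above.

On this cube, let $\phi(x,\omega)=x_\omega/L$. The index $\omega$ is drawn by choosing one of the two blocks uniformly, and then a uniform coordinate in it. This gives
$$K_n(x,x')=\frac{\zeta^\top\zeta'}{2dL^2}+\frac{\xi^\top\xi'}{2kL^2}.$$

*Capacity.* The integral operator has rank at most $2k\le n^{1-\beta}$ and trace at most $\pi\le n^{-\beta}$. Hence
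$$\mathcal N(\lambda)\le\min(2k,\pi/\lambda)\le(2k)^{1-\gamma}(\pi/\lambda)^\gamma\le n^{1-\beta-\gamma}\lambda^{-\gamma}\le\lambda^{-\gamma}.$$

*Source condition.* For $f\in\mathcal H_K$, Hölder's inequality in the eigenbasis gives
$$\|L_K^{-r}f\|_\rho^2\le\|f\|_\rho^{2-2\beta}\|f\|_K^{2\beta}.$$
Note that $\pi^{1-\beta}m^\beta\le1$. Using (6), (8) and $\|\theta_2\|\le2$,
$$\|L_K^{-r}(\theta_2^\top\xi)\|_\rho^2\le C\pi^{1-\beta}(kL^2)^\beta\le CL^{-\beta},$$
$$\|L_K^{-r}(\theta_1^\top\zeta)\|_\rho^2\le Cph^2\pi^{1-\beta}(dL^2)^\beta\le Cp^2h^2L^2=C\delta^4L^2.$$
Both tend to zero, so $(K_n,\rho_{v,\theta_2})\in\mathcal K(r,\gamma)$.

Finally, the bound in (9) is at least
$$n^{-\beta+\frac{\beta(1-\beta)}{3+2\beta}-\eta}=n^{-2r\frac{2+6r}{3+4r}-\eta}.\qquad∎$$

### C.4 Proof of Theorem 3.8

Take $d=1$, $v=1$, $k=M-1$, $\kappa=\lceil16/\ell\rceil$ and $p=L/M$. By (3), condition (5) holds, and $h/\sqrt M$, $mp$ and $m/k$ all tend to infinity.

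We first analyze the simulated sample. Inactive observations do not affect the fit. With probability $1-o(1)$, the number $N$ of active ones lies in $[m/4,m]$. Index vectors by these observations, let $\Xi$ have rows $\xi_i^\top$, and put $u=\mu+G$. Define the convex function
$$\Theta(t)=\min_b\sum_i\rho_\tau(u_i-tg_i-\xi_i^\top b).$$
The first coefficient of $f_{\rm QR}$ is $t\theta_1$ for some minimizer $t$ of $\Theta$. We show that $\Theta(1/2)>\Theta(0)$ with probability $1-o(1)$.

By linear programming duality, there is $\alpha\in[\tau-1,\tau]^N$, depending only on $(u,\Xi)$, with $\Xi^\top\alpha=0$ and $\alpha^\top u=\Theta(0)$. Let $b$ attain $\Theta(1/2)$, with residuals $e_i$. Then
$$\Theta(1/2)-\Theta(0)=\sum_i\big(\rho_\tau(e_i)-\alpha_ie_i\big)-\tfrac12\alpha^\top g.\tag{10}$$
Every summand is nonnegative. The $z_i$ are centered and independent of $(\alpha,\sigma)$, so (6) gives $\alpha^\top g=O_P(h\sqrt{mp})$.

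Next we bound $b$. Since $\|G\|_1+\|g\|_1=O_P(m)$, comparison with the zero vector gives
$$\sum_i\big[\rho_\tau(\mu_i-\xi_i^\top b)-\rho_\tau(\mu_i)\big]\le O_P(m).$$
By convexity and Lemma D.1, the left side is at least
$$2\nu\sum_{\mu_i=0}|\xi_i^\top b|-\|b\|\,\Big\|\sum_{\mu_i\ne0}\rho_\tau'(\mu_i)\xi_i\Big\|\ \ge\ \big(cm-O_P(\sqrt{mk})\big)\|b\|.$$
Thus $\|b\|=O_P(1)$, and $\max_i|\xi_i^\top b|=O_P(\sqrt M)=o_P(h)$.

Uniformly over indices with $B_i=1$ and $\mu_i=0$, we therefore have $e_i=-\sigma_ih/2+o_P(h)$. The summand in (10) equals $(\alpha_i-\tau+1)|e_i|$ when $\sigma_i=1$, and $(\tau-\alpha_i)|e_i|$ when $\sigma_i=-1$. One of these two factors is at least $1/2$.

Given $(\mu,G,\Xi)$, the signs with $\mu_i=0$ are independent and uniform, and they are independent of the $B_i$. Hence at least $cmp$ summands exceed $h/5$, with probability $1-o(1)$. Since $mp\to\infty$, the right side of (10) is positive.

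By convexity, every minimizer of $\Theta$ is below $1/2$. This event depends only on the data. By Corollary B.3, it has probability $1-o(1)$ under $\rho_{v,\theta_2}^{\otimes n}$ for some $\theta_2$. On this event, (6) and (8) give
$$\|f_{\rm QR}-f_\tau^*\|_\rho^2\ge\frac{\pi ph^2}{16}=\frac{kM}{32\,n\kappa^3L^{25}}\ge\frac{\ell^3M^{2-\eta}}n.\qquad∎$$

### C.5 Proof of Proposition 3.5

Let $D=d^{\eta/2}$, let ${\rm He}_l$ be the orthonormal Hermite polynomials, and put $a_l=\mathbb E\,{\rm He}_l(v^\top z)$. By Mao & Wein (2021, Lemma 6.4), the projection of the likelihood ratio onto polynomials of degree at most $D$ has squared norm
$$\sum_{\alpha\in\mathbb N^N,\ |\alpha|\le D}\mathbb E\langle v,v'\rangle^{|\alpha|}\prod_ia_{\alpha_i}^2,$$
where $v'$ is an independent copy of $v$. It suffices to show that this is $1+o(1)$.

We have $a_0=1$ and $a_1=a_2=0$. The identity $\sqrt{l!}\,{\rm He}_l(u)=\mathbb E(u+\mathrm iZ)^l$ gives
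$$|{\rm He}_l(u)|\le(2\sqrt{\mathrm e})^l\max(1,|u|)^l.$$
The Gaussian smoothing in (2) multiplies the $l$th coefficient by $(1-s^2)^{l/2}\le1$. Hence $a_l^2\le20^lp^{2-l}$ for $l\ge3$.

Also $0\le\mathbb E\langle v,v'\rangle^j\le(D/d)^{j/2}$ for $j\le D$. Since $p\ge d^{-1/2+\eta}$, the squared norm is at most
$$\Big(1+p^2\sum_{l\ge3}\Big(\frac{20\sqrt D}{p\sqrt d}\Big)^l\Big)^N\le\exp\Big(\frac{CND^{3/2}}{p\,d^{3/2}}\Big)\le\exp(Cd^{-\eta/4}).\qquad∎$$

## Appendix D. Technical Lemmas

**Lemma D.1 (Symmetrization and contraction; Ledoux & Talagrand, 1991, Lemma 6.3 and Theorem 4.12).** Let $\psi_j$ be independent random $1$-Lipschitz functions vanishing at zero, and let $\sigma_j$ be independent uniform signs. For bounded $\mathcal B\subset\mathbb R^n$ and $q\ge1$,
$$\Big\|\sup_{u\in\mathcal B}\Big|\sum_j\big(\psi_j(u_j)-\mathbb E\psi_j(u_j)\big)\Big|\Big\|_{L^q}\le4\,\Big\|\sup_{u\in\mathcal B}\Big|\sum_j\sigma_ju_j\Big|\Big\|_{L^q}.$$
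For independent standard Gaussian vectors $\xi_1,\dots,\xi_N\in\mathbb R^k$, the same two inequalities give
$$\mathbb E\sup_{\|b\|=1}\Big|\sum_i\big(|\xi_i^\top b|-\mathbb E|\xi_i^\top b|\big)\Big|\le4\sqrt{Nk}.$$

**Lemma D.2 (Chaining).** Let $k_1,\dots,k_n$ lie in the unit ball of a Hilbert space, and let $\mathcal S=\{(\langle k_i,g\rangle)_{i\le n}:\|g\|\le1\}$. Let $Z$ be a continuous centered process on $\mathcal S$ with $Z(0)=0$, whose increments are sub-Gaussian in the maximum norm. Then $\mathbb E\sup_{\mathcal S}|Z|\le CL^{3/2}$.

*Proof.* The dual Sudakov inequality and a volume estimate bound the metric entropy at radius $u\le1$ by $\min\{CL/u^2,\,n\log(3/u)\}$. Insert this into Dudley's integral and split the integral at $u=1/n$. The two named inequalities are in Ledoux & Talagrand (1991, Chapters 3 and 11). The argument is the standard one for quadratic processes of the type studied by Rudelson (1999). ∎

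**Lemma D.3 (Covariance concentration; Tropp, 2012; Rudi & Rosasco, 2017, Proposition 6).** Let $\hat\Sigma$ be the empirical second moment of $N$ independent copies of a vector $x$ with second moment $\Sigma$.

(i) If $x\in\mathbb R^M$ and $x^\top\Sigma^{-1}x\le N\ell$, then $\hat\Sigma\succeq\Sigma/2$ with probability at least $1-M\mathrm e^{-1/(8\ell)}$.

(ii) If $x$ lies in the unit ball of a separable Hilbert space and $0<\lambda\le1$, then $\hat\Sigma+\lambda\succeq(\Sigma+\lambda)/2$ with probability at least $1-C\lambda^{-1}\mathrm e^{-cN\lambda}$.
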